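# The Exact Approximability of Vehicle Selection and Data Collection for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vehicular federated learning (FL), a vehicle's training data depend on its route and on where it stops collecting. The Sense4FL framework of Ma et al. chooses vehicles and stopping points to minimize $\delta D+G$, where $D$ is the client divergence and $G$ the global divergence, and attains the approximation ratio $1+1/\delta$. We determine how far this ratio can be improved, for every fixed $\delta>0$, when the number of classes is part of the input. If an optimal solution has $D\ge D_0$, a randomized algorithm attains any fixed ratio above $1+\chi/\delta$ in time $n^{O(1/D_0)}$, where $n$ is the input length. Here $\chi=1/e\approx0.368$ when each vehicle has a bounded number of possible routes, and $\chi=e^{1/e-1}\approx0.531$ in general. Lowering either constant is NP-hard for every fixed $D_0\in(0,2)$. The exponent is also optimal: under the Gap Exponential Time Hypothesis (Gap-ETH), no fixed ratio below $1+1/\delta$ is attainable in time $f(D_0)\,n^{o(1/D_0)}$. Without a lower bound on $D$, attaining such a ratio is NP-hard.

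## I. Introduction

A perception model for autonomous driving should fit the streets on which it is used. FL lets passing vehicles train such a model, but each vehicle sees only a few street blocks, and its class frequencies may be far from those of the region. The server therefore has to assemble a representative training set out of unrepresentative trips.

Ma et al. [1] turned this task into an optimization problem. Their convergence bound depends on the server's decisions through
$$\Omega=\delta D+G .$$
The client divergence $D$ is the average $\ell_1$ distance between a collected label distribution and the regional one. The global divergence $G$ is that distance for the pooled data. The weight $\delta$ grows with the number of local steps. Their algorithm minimizes $D$ and then applies improving swaps, and its ratio $1+1/\delta$ follows from $G\le D$.

This guarantee gives no credit for combining complementary vehicles, and the algorithm can miss such combinations entirely. Take four equally frequent classes, equally weighted vehicles, and an even budget $S$. Suppose $S$ vehicles deviate from the regional distribution by $(\frac14-\varepsilon)(e_1-e_2)$, another $S/2$ by $\frac14(e_3-e_4)$, and another $S/2$ by $\frac14(e_4-e_3)$. Minimizing $D$ selects the first group, and every single swap increases $\Omega$. The result has value about $(1+\delta)/2$, whereas the other two groups together have value $\delta/2$.

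We ask how much of the cancellation $D-G$ in a good solution can be recovered efficiently. Define
$$\Gamma_\chi(D,G)=\delta D+G+\chi\,(D-G),$$
the value of a solution after it loses a fraction $\chi$ of its cancellation. The guarantee of [1] is the case $\chi=1$. Our contributions are as follows.

- First, we give a randomized algorithm for the full problem of [1], with unequal weights, uncertain routes and upload probabilities. For fixed $\varepsilon>0$ and any $\eta\in(0,1]$, it attains $(1+\varepsilon)\Gamma_\chi(D,G)+\eta$ against every feasible solution, in time $n^{O(1/\eta)}$. The constant is $\chi=1/e$ for boundedly many routes per vehicle and $\chi=e^{1/e-1}$ in general.
- Second, we show that improving either constant is NP-hard at every fixed rational pair $0\le G<D<2$. Thus route uncertainty has an exact computational price.
- Then, we show that beating $1+1/\delta$ by any constant is NP-hard when $D$ may be small, and is impossible in time $f(D)n^{o(1/D)}$ under Gap-ETH. This already holds for choosing $S$ out of $V$ equally weighted label histograms.
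- Finally, we note that these lower bounds need a growing number of classes. With a fixed number of classes and fixed $\delta>0$, there is a fully polynomial approximation scheme.

All results concern the objective $\Omega$, and none relies on the convergence analysis of [1].

Section II reviews earlier work. Section III states the problem, and Section IV analyzes its objective. Section V presents the lower bounds and the algorithm. Section VI concludes, and the Appendix contains the reductions.

## II. Related Work

Zhao et al. [2] related the weight divergence of FL to the $\ell_1$ distance between label distributions, which this literature calls the earth mover's distance. Label information has since guided many scheduling rules, including Astraea [3], Fed-CBS [4] and FedLECC [5]. Ma et al. [1] added routes and stopping points. They argue for NP-hardness by writing their problem as a nonlinear knapsack problem, and give no lower bound on its approximability.

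The closest general tool is submodular maximization. With equal weights and known routes, $2-G$ is a monotone submodular function evaluated on the selected set. The theorem of Sviridenko et al. [6] then yields the value $\delta D+G+(2-G)/e$, up to a small error. This loss does not shrink with $D$. Replacing $2$ by $D$ is the main difficulty here, and Theorem 2 shows that it costs running time. Table I compares the guarantees.

**Table I. Guarantees against a solution with divergences $(D,G)$, omitting small errors.**

| Ref. | Unequal weights | Routes per vehicle | Excess over $\delta D+G$ |
|---|---|---|---|
| [1] | Yes | Several | $D-G$ |
| Via [6] | No | One | $(2-G)/e$ |
| This paper | Yes | Bounded | $(D-G)/e$, tight |
| This paper | Yes | Unrestricted | $e^{1/e-1}(D-G)$, tight |

Our algorithm builds on several known ideas. Lemma 1 uses Maurey's empirical method [7], whose use for enumeration follows Barman [8]. The rounding follows the treatment of coverage in [9], [10], and enumerating large items to meet linear constraints is as in [11]. The factor $1-e^{-\beta}$ for coverage with a $\beta$-approximate inner choice appears in Hochbaum and Pathria [12].

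Our reductions start from theorems of Feige [13], Raz [14] and Manurangsi [15]. Encoding consistent labels by vectors that cancel goes back to Arora et al. [16].

## III. System Model and Problem Formulation

### A. System Model

We use the model of [1]. There are $C$ classes. Street block $b$ has a label distribution $p_b$, a data volume $Q_b>0$ and a weight $l_b\ge0$, with $\sum_b l_b=1$. The regional distribution is $p=\sum_b l_bp_b$.

Each of $V$ vehicles has at most $M$ possible routes. Vehicle $v$ follows route $m$, a sequence of blocks, with probability $q_{v,m}$. A *prefix* $\alpha$ is a route of a vehicle together with an allowed stopping point. It has an upload probability $q^{\rm rcv}_\alpha$, and we put
$$p_\alpha=\frac{\sum_{b\in\alpha}Q_bp_b}{\sum_{b\in\alpha}Q_b},\qquad x_\alpha=p_\alpha-p,\qquad u_\alpha=q_{v,m}\sum_{b\in\alpha}l_b,\qquad r_\alpha=q_{v,m}\,q^{\rm rcv}_\alpha .$$
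The input consists of rational numbers and has length $n$.

A *schedule* $\sigma$ for a vehicle contains one prefix on each of its routes. Write
$$\rho(\sigma)=\sum_{\alpha\in\sigma}u_\alpha,\qquad Z(\sigma)=\sum_{\alpha\in\sigma}r_\alpha .$$
The schedule is *admissible* if both sums are positive.

### B. Problem Formulation

A solution consists of exactly $S$ vehicles and an admissible schedule $\sigma_v$ for each. We assume that one exists. With $W=\sum_v\rho(\sigma_v)$, the prefix $\alpha\in\sigma_v$ receives the weight
$$\pi_\alpha=\frac{\rho(\sigma_v)}{W}\cdot\frac{r_\alpha}{Z(\sigma_v)} .$$
These weights sum to one. Writing $\|\cdot\|$ for the $\ell_1$ norm, the per-round problem of [1] is
$$\min\ \Omega=\delta D+G,\qquad D=\sum_\alpha\pi_\alpha\|x_\alpha\|,\qquad G=\Big\|\sum_\alpha\pi_\alpha x_\alpha\Big\| . \tag{1}$$
We allow any $\delta\ge0$. Every solution has $0\le G\le D\le2$.

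An instance is *plain* if each vehicle has one route of one block, all vehicles have the same weight, and uploads always succeed. The task is then to choose $S$ of $V$ histograms.

## IV. Divergence Analysis

Let $x^+$ and $x^-$ be the positive and negative parts of a vector $x$. The *surplus* and *deficit* of a solution are
$$P=\sum_\alpha\pi_\alpha x_\alpha^+,\qquad N=\sum_\alpha\pi_\alpha x_\alpha^- .$$
The coordinates of each $x_\alpha$ sum to zero, so
$$\|P\|=\|N\|=\frac D2,\qquad G=2\|(N-P)^+\|=D-2\sum_i\min(N_i,P_i). \tag{2}$$
Moreover, $p_\alpha\ge0$ gives
$$x^-_{\alpha i}\le p_i\quad\text{for every prefix }\alpha\text{ and class }i. \tag{3}$$

**Lemma 1.** *For every solution and integer $t\ge1$, there are prefixes $\alpha_1,\dots,\alpha_t$, possibly repeated, such that $a=\frac1t\sum_jx^-_{\alpha_j}$ satisfies $\|a-N\|\le\sqrt{D/(2t)}$.*

*Proof.* Draw the prefixes independently from $\pi$. Then $a_i$ has mean $N_i$, and by (3) its variance is at most $p_iN_i/t$. By Cauchy–Schwarz,
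$$\mathbb E\|a-N\|\le\sum_i\sqrt{p_iN_i/t}\le\sqrt{\|N\|/t}. \qquad\blacksquare$$

**Observation 1.** By (2), cancellation means covering deficits with surpluses. Unlike in ordinary coverage problems, the demand $N$ depends on the solution.

**Observation 2.** Surplus beyond $N_i$ is wasted. A relaxation that does not cap it can cover a class with a tiny fraction of a huge surplus, which rounding cannot imitate. The correct cap is the unknown $N_i$.

**Observation 3.** Deficits obey (3), although surpluses do not. By Lemma 1, a list of $n^{O(1/D)}$ vectors contains an approximation of $N$ with any fixed relative error, however large $C$ and $S$ are.

## V. Algorithm Design

### A. Hardness of Approximation

The first theorem identifies the cancellation that cannot be recovered.

**Theorem 1.** *Fix rationals $0\le G_0<D_0<2$ and $\varepsilon>0$, and let $C$ be part of the input. Among instances in which every solution has $D=D_0$, it is NP-hard to distinguish the following cases:*

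- *some solution has $G=G_0$;*
- *every solution has $G\ge G_0+(\chi-\varepsilon)(D_0-G_0)$.*

*This holds with $\chi=1/e$ for plain instances, and with $\chi=e^{1/e-1}$ when $M$ is unrestricted.*

The second shows that when $D$ is small, almost none of it can be recovered quickly. We use randomized Gap-ETH. It states that for some $c>0$, no randomized $O(2^{cm})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $cm$ clauses.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $C$ be part of the input. Consider plain instances in which all solutions have the same client divergence $D>0$. It is NP-hard to distinguish the following cases:*

- *some solution has $G=0$;*
- *every solution has $G\ge(1-\varepsilon)D$.*

*Under Gap-ETH, they cannot be distinguished in time $f(D)\,n^{o(1/D)}$ for any function $f$.*

*Proof.* Theorems 1 and 2 are proved in Appendices B and C. $\blacksquare$

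### B. An Approximation Algorithm

The algorithm matches both lower bounds.

**Theorem 3.** *Let $\delta\ge0$ and $\varepsilon,\eta\in(0,1]$. With probability at least $1-e^{-n}$, Algorithm 1, run with suitable parameters, returns a solution of (1) with value at most*
$$(1+\varepsilon)\min\Gamma_\chi(D,G)+\eta,$$
*where the minimum is over all solutions. This holds*

1. *with $\chi=1/e$, in expected time $n^{O(M/(\varepsilon\eta))}$;*
2. *with $\chi=e^{1/e-1}$, in expected time $n^{O(1/(\varepsilon^4\eta))}$.*

For the construction, fix a rational $\varepsilon\le1/10$ and an integer $t\ge1$. Fix also a *reference solution* minimizing $\Gamma_\chi$, with quantities $W,\pi,D,G,N,P$. The notation $O(\cdot)$ hides absolute constants throughout this subsection.

#### 1) Step 1: enumeration

A *template* $\theta$ for a vehicle specifies nominal values $\rho_\theta,Z_\theta>0$ and a set of allowed prefixes. A route is *pinned* if the template prescribes its prefix. A schedule $\sigma$ *fits* $\theta$ if it uses only allowed prefixes and
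$$\rho(\sigma)/\rho_\theta\in[1,1+\varepsilon],\qquad Z(\sigma)/Z_\theta\in[1,1+\varepsilon].$$
We use one of two families.

- **Exact templates**, for part 1. Each admissible schedule gives a template that pins all routes and has the true values of $\rho$ and $Z$. There are $n^{O(M)}$ of them. Put $\beta=1$.
- **Coarse templates**, for part 2. Let $\kappa=\varepsilon^3/4$. The nominal values are integer powers of $1+\varepsilon$, and at most $4/\kappa$ routes are pinned. On the other routes, the allowed prefixes are those with $u_\alpha\le\kappa\rho_\theta$ and $r_\alpha\le\kappa Z_\theta$. There are $n^{O(1/\varepsilon^3)}$ templates in the relevant range. Put $\beta=1-1/e$.

In both cases $\chi=e^{-\beta}$. Every admissible schedule fits a template. In the coarse case, round its two sums down and pin the at most $2(1+\varepsilon)/\kappa$ prefixes that are too large. Assign a fitting template to each reference vehicle.

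The algorithm enumerates all possibilities for the following *guess*.

1. A power $\widehat W$ of $1+\varepsilon$ with $\widehat W\le W<(1+\varepsilon)\widehat W$.
2. The vector $a$ of Lemma 1.
3. The reference templates with $\rho_\theta>\widehat W/t$. We call them *heavy*.
4. The reference prefixes in heavy templates whose *nominal weight*
$$w_{\theta\alpha}=\frac{\rho_\theta\, r_\alpha}{Z_\theta\widehat W}$$
exceeds $1/t$.

Each reference prefix satisfies
$$(1-\varepsilon)\pi_\alpha\le w_{\theta\alpha}\le(1+3\varepsilon)\pi_\alpha . \tag{4}$$
Also, the reference values $\rho_\theta$ sum to at most $W<2\widehat W$. Hence items 3 and 4 each list fewer than $2t$ objects.

Given a guess, discard all other templates with $\rho_\theta>\widehat W/t$. In each heavy template, pin the prefixes of item 4, and forbid prefixes with $w_{\theta\alpha}>1/t$ on the routes that remain unpinned. For the correct guess, the reference solution survives these restrictions.

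#### 2) Step 2: relaxation

Use a variable $z_\theta\ge0$ for each template and a variable $y_{\theta\alpha}\ge0$ for each of its allowed prefixes. Let $z_v$ be the sum of $z_\theta$ over the templates of $v$. The constraints are
$$
\begin{aligned}
&z_v\le1,\qquad \sum_vz_v=S,\qquad z_\theta=1\ \text{ for heavy }\theta,\qquad \sum_\theta\rho_\theta z_\theta\ge\frac{\widehat W}{1+\varepsilon},\\
&\sum_{\alpha\text{ on route }m}y_{\theta\alpha}=z_\theta\quad\text{for every }\theta\text{ and every route }m\text{ of its vehicle},\\
&\rho_\theta z_\theta\le\sum_\alpha u_\alpha y_{\theta\alpha}\le(1+\varepsilon)\rho_\theta z_\theta,\qquad Z_\theta z_\theta\le\sum_\alpha r_\alpha y_{\theta\alpha}\le(1+\varepsilon)Z_\theta z_\theta .
\end{aligned}\tag{5}
$$
The fractional deficit is $\bar N=\sum_{\theta,\alpha}y_{\theta\alpha}w_{\theta\alpha}x^-_\alpha$. We cap the surplus at $a$ for each prefix, for each template, and in total:
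$$s_{\theta\alpha i}=\min\big(a_i,\,w_{\theta\alpha}x^+_{\alpha i}\big),\qquad c_{\theta i}=\min\Big(a_iz_\theta,\sum_\alpha y_{\theta\alpha}s_{\theta\alpha i}\Big),\qquad c_i=\min\Big(a_i,\sum_\theta c_{\theta i}\Big).$$
Subject to (5), we minimize
$$\Lambda=2\delta\|\bar N\|+2\|(\bar N-a)^+\|+2\sum_i\big(a_i-(1-\chi)c_i\big). \tag{6}$$
Each $c_i$ is concave and piecewise linear, so auxiliary variables turn this into a linear program.

Since $c_i\le a_i$, we have $\Lambda\ge2\|(\bar N-a)^+\|+2\chi\|a\|$. Therefore
$$\|\bar N\|+\|a\|\le e\Lambda . \tag{7}$$
In particular, replacing $\chi$ by a rational within $\varepsilon$ of it changes $\Lambda$ only by a factor $1\pm O(\varepsilon)$.

**Lemma 2.** *For the correct guess, the program is feasible, and its optimum is at most $(1+O(\varepsilon))\Gamma_\chi(D,G)+O(1/(\varepsilon t))$.*

*Proof.* Let $z,y$ be the indicators of the reference solution. They satisfy (5). Put $\Delta=\varepsilon D+1/(\varepsilon t)$. Lemma 1 gives $\|a-N\|\le\Delta$, and (4) gives $\|\bar N-N\|\le3\varepsilon D/2$.

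At an integral point the three caps collapse into one. By (4),
$$c_i\ge\min\big(a_i,(1-\varepsilon)P_i\big)\ge\min(N_i,P_i)-|a_i-N_i|-\varepsilon P_i .$$
Substituting into (6) and using (2),
$$\Lambda\le(1+3\varepsilon)\delta D+D-(1-\chi)(D-G)+O(\Delta).$$
Finally, $D-(1-\chi)(D-G)=G+\chi(D-G)$ and $D\le e\,\Gamma_\chi(D,G)$. $\blacksquare$

#### 3) Step 3: rounding

We use the following result of Srinivasan [10]. Given $z_v\in[0,1]$ with integer sum $S$, one can efficiently sample $X_v\in\{0,1\}$ with $\sum_vX_v=S$ and $\mathbb EX_v=z_v$, such that every set $T$ satisfies
$$\mathbb E\prod_{v\in T}X_v\le\prod_{v\in T}z_v,\qquad \mathbb E\prod_{v\in T}(1-X_v)\le\prod_{v\in T}(1-z_v). \tag{8}$$
We select the vehicles with $X_v=1$.

For $z_\theta>0$, let $\mu_\theta$ be the law that treats routes independently and picks prefix $\alpha$ with probability $y_{\theta\alpha}/z_\theta$. Call a schedule *good* if
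$$\rho(\sigma)/\rho_\theta\in[1-2\varepsilon,1+3\varepsilon]\quad\text{and}\quad Z(\sigma)/Z_\theta\in[1-2\varepsilon,1+3\varepsilon].$$
Good schedules are admissible. Each vehicle with $z_v>0$ picks a template $\theta$ with probability $z_\theta/z_v$, and then draws from $\mu_\theta$ until the schedule is good. These draws are independent across vehicles and independent of $X$.

We claim that
$$\mu_\theta(\text{not good}\mid\alpha\in\sigma)\le\varepsilon\quad\text{whenever }y_{\theta\alpha}>0. \tag{9}$$
Indeed, by (5), $\rho(\sigma)/\rho_\theta$ has mean in $[1,1+\varepsilon]$. Its nonconstant summands are independent and lie in $[0,\kappa]$. Fixing one route moves the mean by at most $\kappa\le\varepsilon$ and leaves variance at most $2\kappa$. By Chebyshev's inequality, a further deviation above $\varepsilon$ has probability at most $2\kappa/\varepsilon^2=\varepsilon/2$. The same holds for $Z$, which proves (9). Averaging over the prefixes of one route also gives $\mu_\theta(\text{not good})\le\varepsilon$.

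Let $\Omega'$ be the value of the rounded solution, $W'$ its total weight, and $H=W'/\widehat W$.

**Lemma 3.** *For every feasible point of (5),*
$$\mathbb EH\ge1-3\varepsilon,\qquad \mathbb E[H\Omega']\le(1+O(\varepsilon))\Lambda+O(1/(\varepsilon t)).$$

*Proof.* Goodness and (5) give $\mathbb EH\ge(1-2\varepsilon)/(1+\varepsilon)\ge1-3\varepsilon$.

Let $\widetilde N$ and $\widetilde P$ be the sums of $w_{\theta\alpha}x_\alpha^-$ and $w_{\theta\alpha}x^+_\alpha$ over the selected prefixes. Their true weights $\pi'_\alpha$ satisfy
$$H\pi'_\alpha=w_{\theta\alpha}\cdot\frac{\rho(\sigma)/\rho_\theta}{Z(\sigma)/Z_\theta},$$
and the last factor is within $7\varepsilon$ of one. Therefore
$$H\Omega'\le\big(2\delta(1+7\varepsilon)+14\varepsilon\big)\|\widetilde N\|+2\|\widetilde N-\bar N\|+2\|(\bar N-a)^+\|+2\|(a-\widetilde P)^+\| . \tag{10}$$

*The deficit.* By (9), conditioning on goodness multiplies the probability of each prefix by a factor in $[1-\varepsilon,1/(1-\varepsilon)]$. Hence
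$$|\mathbb E\widetilde N_i-\bar N_i|\le2\varepsilon\bar N_i. \tag{11}$$

Write $\widetilde N_i=\sum_vX_vY_v$, where $Y_v\ge0$ is the nominal deficit of $v$'s schedule in class $i$. By (8), distinct terms have nonpositive covariance. Let $\bar N_{vi}$ be the part of $\bar N_i$ due to $v$. There are two cases.

- If $v$ has no heavy template, then (3) and goodness give $Y_v\le(1+3\varepsilon)p_i/t$. Also $\mathbb E[X_vY_v]\le(1+2\varepsilon)\bar N_{vi}$. So $\operatorname{Var}(X_vY_v)\le2p_i\bar N_{vi}/t$.
- If $v$ has a heavy template $\theta$, then $X_v=1$ and the template is fixed. Each unpinned route contributes at most $p_i/t$, so $Y_v$ has variance at most $p_i\bar N_{vi}/t$ under $\mu_\theta$. Conditioning on goodness increases the variance by a factor of at most $1/(1-\varepsilon)$.

Thus $\operatorname{Var}\widetilde N_i\le2p_i\bar N_i/t$. With (11) and Cauchy–Schwarz,
$$\mathbb E\|\widetilde N-\bar N\|\le2\varepsilon\|\bar N\|+\sqrt{2\|\bar N\|/t}\le3\varepsilon\|\bar N\|+\frac1{\varepsilon t}. \tag{12}$$

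*The surplus within a vehicle.* Fix a class $i$ with $a_i>0$. For a vehicle $v$ with template $\theta$ and schedule $\sigma$, put
$$R_v=\min\Big(1,\sum_{\alpha\in\sigma}\frac{s_{\theta\alpha i}}{a_i}\Big),\qquad \bar s=\sum_\alpha\frac{y_{\theta\alpha}}{z_\theta}\cdot\frac{s_{\theta\alpha i}}{a_i}.$$
Note that $\min(1,\bar s)=c_{\theta i}/(a_iz_\theta)$.

For an exact template, $R_v=\min(1,\bar s)$. For a coarse template, $R_v\ge1-\prod_{\alpha\in\sigma}(1-s_{\theta\alpha i}/a_i)$, and independence gives $\mathbb E_{\mu_\theta}R_v\ge1-e^{-\bar s}$. In both cases,
$$\mathbb E_{\mu_\theta}R_v\ge\beta\min(1,\bar s).$$

Schedules that are not good contribute at most $\varepsilon$ to this expectation, because $R_v\le1$. They also contribute at most $\varepsilon\bar s$, by applying (9) to each summand of $R_v$. Conditioning on goodness and averaging over templates, we get
$$\sum_vz_v\,\mathbb ER_v\ge(\beta-\varepsilon)\sum_\theta\frac{c_{\theta i}}{a_i}\ge(\beta-\varepsilon)\frac{c_i}{a_i}.$$

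*The surplus across vehicles.* We have
$$\big(1-\widetilde P_i/a_i\big)^+\le\Big(1-\sum_vX_vR_v\Big)^+\le\prod_v(1-X_vR_v).$$
Average first over the independent variables $R_v$. Each factor becomes $(1-\mathbb ER_v)+(1-X_v)\mathbb ER_v$, so the product is a polynomial in the variables $1-X_v$ with nonnegative coefficients. By (8),
$$\mathbb E\big(1-\widetilde P_i/a_i\big)^+\le\prod_v(1-z_v\mathbb ER_v)\le e^{-(\beta-\varepsilon)c_i/a_i}\le1-(1-\chi)\frac{c_i}{a_i}+\varepsilon .$$
The last step uses convexity in $c_i/a_i\in[0,1]$ and $e^{-(\beta-\varepsilon)}\le\chi+\varepsilon$. Multiplying by $a_i$ and summing,
$$\mathbb E\|(a-\widetilde P)^+\|\le\sum_i\big(a_i-(1-\chi)c_i\big)+\varepsilon\|a\|. \tag{13}$$

Substitute (11)–(13) into (10), and use (7) to absorb the terms $O(\varepsilon)(\|\bar N\|+\|a\|)$. $\blacksquare$

> **Algorithm 1: Vehicle selection and data collection**
>
> 1. Build the exact or the coarse templates.
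> 2. For each guess of Step 1, minimize (6) subject to (5). Skip the guess if (5) is infeasible.
> 3. Round each optimum $\lceil2Sn/\varepsilon\rceil$ times, independently, as in Step 3.
> 4. Return the rounded solution with the smallest value of (1).

*Proof of Theorem 3.* Consider the correct guess. Lemmas 2 and 3 give $\mathbb E[H\Omega']\le\tau$ for a positive number
$$\tau=(1+O(\varepsilon))\Gamma_\chi(D,G)+O(1/(\varepsilon t)).$$
Let $\mathcal E$ be the event $\Omega'\le\tau/(1-4\varepsilon)$. Then $\mathbb E[H\mathbf 1_{\mathcal E^c}]\le1-4\varepsilon$. Since $\mathbb EH\ge1-3\varepsilon$, we get $\mathbb E[H\mathbf 1_{\mathcal E}]\ge\varepsilon$.

Every remaining template has $\rho_\theta\le(1+\varepsilon)\widehat W$, so $H\le2S$. Hence $\Pr(\mathcal E)\ge\varepsilon/(2S)$, and all repetitions fail with probability at most $e^{-n}$.

Now shrink $\varepsilon$ by a constant factor and take $t=\Theta(1/(\varepsilon\eta))$. A guess lists $O(t)$ templates and prefixes. There are therefore $n^{O(Mt)}$ guesses in the exact case and $n^{O(t/\varepsilon^3)}$ in the coarse case. Each takes expected time polynomial in $n$, $t$, $1/\varepsilon$ and the number of templates. $\blacksquare$

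### C. Computational Complexity

Two simple upper bounds complete the picture. They use the standard trimming technique for dynamic programs (see, e.g., [17]).

**Proposition 1.** *Fix $\delta>0$. Problem (1) can be approximated within $1+\varepsilon$ in time $(n/\varepsilon)^{O(C)}$, and within $(1+\varepsilon)(1+1/\delta)$ in time $(n/\varepsilon)^{O(1)}$.*

*Proof.* Describe a partial schedule by the nonnegative vector
$$\Big(\sum u_\alpha,\ \sum r_\alpha,\ \sum r_\alpha x^+_\alpha,\ \sum r_\alpha x^-_\alpha\Big).$$
Add routes one at a time. After each addition, keep one vector per cell of a geometric grid of ratio $1+\varepsilon/n$, treating a zero coordinate as its own range. Then add vehicles in the same way, tracking their exact number and the additive vector $(W,WP,WN)$. There are $(n/\varepsilon)^{O(C)}$ cells.

Every solution has a surviving counterpart whose coordinates agree with its own within a factor $1+O(\varepsilon)$. So $D$ and $G$ each change by $O(\varepsilon D)$, and $D\le\Omega/\delta$. Rescaling $\varepsilon$ proves the first claim.

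For the second, replace the $2C$ class coordinates by $\sum r_\alpha\|x_\alpha\|$. This minimizes $D$ within $1+\varepsilon$, and $\Omega\le(1+\delta)D$ as in [1]. $\blacksquare$

**Theorem 4.** *Fix $\delta>0$ and $c\ge0$, and let $C$ be part of the input. Put $\chi=1/e$ if $M$ is bounded by a fixed constant, and $\chi=e^{1/e-1}$ if $M$ is unrestricted. Consider approximating (1) within $1+c/\delta$, given the promise that some optimal solution has $D\ge D_0$, where $D_0\in(0,2)$.*

1. *If $c>1$, polynomial time suffices, even without the promise.*
2. *If $\chi<c<1$, randomized time $n^{O(1/D_0)}$ suffices, with the implied constant depending on the fixed parameters. Under Gap-ETH, time $f(D_0)n^{o(1/D_0)}$ does not. Without the promise, the task is NP-hard.*
3. *If $c<\chi$, the task is NP-hard for every fixed $D_0$.*

*Proof.* Part 1 is Proposition 1.

For the upper bound in part 2, an optimal solution satisfies $\Gamma_\chi\le(1+\chi/\delta)\Omega$, and the promise gives $D_0\le\Omega/\delta$. Apply Theorem 3 with $\eta=\varepsilon D_0$ and a small fixed $\varepsilon$. For the lower bounds, Theorem 2 separates the optimal value $\delta D$ from values at least $(\delta+1-\varepsilon)D$.

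Part 3 is Theorem 1 with $G_0=0$, after increasing $D_0$ to a rational below $2$ if necessary. $\blacksquare$

**Remark 1.** Setting $\delta=0$ gives the problem of matching the pooled label distribution to a target. By Theorem 2, attaining any finite ratio is then NP-hard. By Theorems 1 and 3, the best additive error in polynomial time is $\chi(D-G)$, up to an arbitrarily small constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VI. Conclusion

We have determined the approximability of the Sense4FL objective when the number of classes is unrestricted. The ratio $1+1/\delta$ of Ma et al. is optimal in the worst case. When the client divergence is bounded away from zero, the threshold drops to $1+1/(e\delta)$ for boundedly many routes and to $1+e^{1/e-1}/\delta$ in general. Under Gap-ETH, every ratio strictly between the threshold and $1+1/\delta$ takes time $n^{\Theta(1/D)}$.

The exponents in Algorithm 1 are large, and we have not evaluated it experimentally. Whether a few sampled guesses suffice on driving data, and how much this improves detection accuracy, remain open.

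## Appendix

### A. Realizing Histograms by Street Blocks

The reductions specify label distributions directly. The next lemma converts them into instances of Section III.

**Lemma 4.** *Let $p$ be a strictly positive rational distribution on $C\ge2$ classes. Give every vehicle $M$ routes, and every route a list $F_1,\dots,F_J$ of rational distributions, strictly positive if $J>1$. In polynomial time one can build an instance with regional distribution $p$ whose prefixes have exactly these distributions, and in which every selected prefix has weight $1/(SM)$. If $M=J=1$, the instance is plain.*

*Proof.* Make the routes of each vehicle equiprobable, let all uploads succeed, and use separate blocks for different routes.

The first block of a route has distribution $F_1$ and volume $1$. If $J>1$, let $\omega\in(0,1/2]$ be the smallest entry in the list. Block $j\ge2$ has distribution $(F_j-\omega F_{j-1})/(1-\omega)$ and volume $(1-\omega)\omega^{1-j}$. By induction, the first $j$ blocks have total volume $\omega^{1-j}$ and pooled distribution $F_j$. These numbers have polynomial bit length.

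Let $\omega_0=\min_ip_i$, and let $\bar F$ be the average distribution of all first blocks. The first blocks share the weight $\omega_0$ equally, and later blocks have weight zero. One extra block, on no route, has weight $1-\omega_0$ and distribution $(p-\omega_0\bar F)/(1-\omega_0)$.

The regional distribution is then $p$. All schedules have the same $\rho$, and $r_\alpha=1/M$ for every prefix. $\blacksquare$

### B. Proof of Theorem 1

*The coverage problem.* We use Feige's theorem [13] in its standard form with equal set sizes (see also [18]). The input is a universe $U$, an integer $k$, and a family of subsets of size $|U|/k$. For every $\gamma>0$, it is NP-hard to distinguish:

- **Yes:** some $k$ of the sets partition $U$.
- **No:** any $k$ sets leave at least a fraction $1/e-\gamma$ of $U$ uncovered.

We may assume that there are at least $k$ sets and that $k$ exceeds any given constant. We may also assume that some distribution on the sets covers each element with probability $1/k$. This holds in every Yes instance and can be tested by linear programming.

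In a No instance, suppose $j\le k$ sets leave a fraction $\varphi$ uncovered. Adding $k-j$ independent random sets leaves at most $\varphi e^{-(1-j/k)}$ in expectation. This must be at least $1/e-\gamma$, so, as in [18],
$$\varphi\ge e^{-j/k}-e\gamma . \tag{14}$$

*From sets to histograms.* Let $(X,K)$ be $(U,k)$ or $(U\times U,k^2)$. The classes are the elements of $X$ and two more, $\oplus$ and $\ominus$. Write $\nu_T$ for the uniform distribution on $T$. Put
$$g=\frac{G_0}2,\qquad \omega=\frac{2-D_0}8,\qquad \vartheta=\frac{D_0-G_0}{2(1-1/K)},$$
$$p=(1-g-2\omega)\nu_X+\omega e_\oplus+(g+\omega)e_\ominus .$$
For $T\subseteq X$ of size $|X|/K$, put
$$p_T=p+\vartheta(\nu_T-\nu_X)+g(e_\oplus-e_\ominus).$$
For large $K$ we have $\vartheta<1-g-2\omega$, so all these distributions are strictly positive. Also,
$$\|p_T-p\|=2\vartheta(1-1/K)+2g=D_0 .$$

Consider the equal mixture of $K$ distributions $p_T$, with repetitions allowed. An element lying in $j$ of the sets has deviation $\vartheta(j-1)/|X|$. These deviations sum to zero and are negative only on uncovered elements. If a fraction $\varphi$ of $X$ is uncovered, then
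$$G=G_0+2\vartheta\varphi,\qquad\text{where } 2\vartheta\ge D_0-G_0. \tag{15}$$

*Plain instances.* Take $X=U$ and $S=k$. Create one vehicle with histogram $p_A$ for each set $A$, and apply Lemma 4. A Yes instance allows $\varphi=0$, and a No instance forces $\varphi\ge1/e-\gamma$. By (15), the claim follows with $\gamma=\varepsilon$.

*Many routes.* Take $X=U\times U$ and $S=k$. Create one vehicle for each set $A$, and give it $k$ routes. Each route has one prefix with distribution $p_{A\times A'}$ for every set $A'$. By Lemma 4, each solution is an equal mixture of $k^2$ such distributions.

In a Yes instance, select the vehicles of a partition, and let the routes of each vehicle use the $k$ sets of that partition. The resulting products partition $X$, so $\varphi=0$.

In a No instance, the $h$-th selected vehicle covers $A_h\times T_h$, where $T_h$ is a union of at most $k$ sets. Hence $|T_h|\le(1-1/e+\gamma)|U|$. For $y\in U$, let $j(y)$ count the indices $h$ with $y\in T_h$. The average of $j(y)/k$ is at most $1-1/e+\gamma$.

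The column $U\times\{y\}$ is covered only by $j(y)$ of the sets $A_h$. By (14) and Jensen's inequality,
$$\varphi\ge\frac1{|U|}\sum_ye^{-j(y)/k}-e\gamma\ge e^{-(1-1/e+\gamma)}-e\gamma\ge e^{1/e-1}-4\gamma .$$
Take $\gamma=\varepsilon/4$ and apply (15). $\blacksquare$

### C. Proof of Theorem 2

An *agreement game* has $k$ left and $k$ right vertices, each with an explicit nonempty list of labels. It has a rational distribution $\mu$ on left–right pairs, with uniform marginals. Each pair $(u,w)$ in the support carries two maps $f_{uw}$ and $f'_{uw}$. Labels $a$ for $u$ and $b$ for $w$ *agree* if $f_{uw}(a)=f'_{uw}(b)$. The *value* of the game is the largest probability of agreement under any labeling.

The game is *$\lambda$-mixing* if the doubly stochastic matrix $k\mu$ has second singular value at most $\lambda$. In that case, vertex sets $A$ and $B$ of densities $d$ and $d'$ satisfy
$$\mu(A\times B)\le dd'+\lambda\sqrt{dd'} . \tag{16}$$

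**Lemma 5.** *For all rationals $\lambda,\gamma\in(0,1)$, it is NP-hard to distinguish $\lambda$-mixing agreement games of value $1$ from those of value at most $\gamma$. Under Gap-ETH, this cannot be done in time $f(k)n^{o(k)}$.*

*Proof.* The clause–variable game of a 3SAT-5 formula is an agreement game with uniform marginals and boundedly many labels per vertex. For some constant $\gamma_0>0$, it is NP-hard to distinguish value $1$ from value at most $1-\gamma_0$ [13]. Duplicate vertices so that both sides have the same size. This preserves the value.

Replace its distribution $\mu_0$ by $\lambda\mu_0+(1-\lambda)\mu_{\rm unif}$, where $\mu_{\rm unif}$ is uniform on all pairs. Give the new pairs equal constant maps. The game is now $\lambda$-mixing, and its value is $1$ or at most $1-\lambda\gamma_0$. By the parallel repetition theorem [14], a constant number of repetitions reduces the latter value to at most $\gamma$. Repetition preserves the agreement form. It also preserves $\lambda$-mixing, because it takes a tensor power of the matrix.

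For the second claim we use Manurangsi's label cover instances [15] with right degree two. They have $k$ vertices with explicit labels, and one agreement constraint for each pair of distinct vertices. Under Gap-ETH, for every constant $\gamma'>0$, time $f(k)n^{o(k)}$ does not suffice to distinguish instances in which all constraints can be satisfied from those in which at most a fraction $\gamma'$ can.

Place a copy of these vertices on each side, and let $\mu$ be uniform on pairs of distinct vertices. This game is $1/(k-1)$-mixing, and bounded $k$ can be handled by exhaustive search. Satisfiable instances give value $1$. Given labelings of the two sides, let each original vertex take one of its two labels at random. Each agreement survives with probability at least $1/4$, so the other instances give value at most $4\gamma'$. Take $\gamma'=\gamma/4$. $\blacksquare$

*The reduction.* We may take $\varepsilon$ rational. Put
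$$s=\lceil8/\varepsilon\rceil,\qquad \lambda=\varepsilon/4,\qquad \gamma=\varepsilon/(8s^4),$$
and fix a prime $q\ge1/\gamma$. Take a game from Lemma 5. Encode the values of its maps as distinct vectors in $\mathbb F_q^\ell$, with $q^\ell$ polynomial in the size of the game.

The classes are the tuples $i=(u,w,h,c,j)$ with $\mu(u,w)>0$, $h\in\mathbb F_q^\ell$, $c\in\mathbb F_q$ and $j\in\{\pm1\}$. Put
$$p_i=\frac{\mu(u,w)}{2q^{\ell+1}} .$$
Create one vehicle for each vertex and each of its labels, with the following deviation $x$.

- The left vehicle $(u,a)$ has $x_i=j\,p_i$ on the classes $(u,w,h,c,j)$ with $c=\langle h,f_{uw}(a)\rangle$.
- The right vehicle $(w,b)$ has $x_i=-j\,p_i$ on the classes $(u,w,h,c,j)$ with $c=\langle h,f'_{uw}(b)\rangle$.

All other coordinates are zero. Each $p+x$ is a distribution, and the uniform marginals give $\|x\|=1/(kq)$. Set $S=2k$ and apply Lemma 4. The result is a plain instance of polynomial size in which every solution has
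$$D=\frac1{kq}. \tag{17}$$

Fix a solution. Let $m_u$ and $m_w$ count its vehicles at left vertex $u$ and right vertex $w$, so that $\mathbb E_\mu(m_u+m_w)=2$. Given $(u,w,h)$, let $L_c$ and $R_c$ count those at $u$ and at $w$ whose inner product equals $c$. With $h$ uniform, define the overlap
$$o_{uw}=\mathbb E_h\sum_c\min(L_c,R_c).$$
Then
$$G=\frac1{2kq}\,\mathbb E_\mu\mathbb E_h\sum_c|L_c-R_c|=D\,\big(1-\mathbb E_\mu o_{uw}\big). \tag{18}$$

*Value $1$.* Select the vehicles of a labeling under which all pairs agree. Every overlap equals $1$, so $G=0$.

*Value at most $\gamma$.* A solution may select many labels at some vertices and none at others. We always have $o_{uw}\le\min(m_u,m_w)$. Split the pairs into three groups.

1. Suppose $\max(m_u,m_w)\le s^2$. Let $J_{uw}$ count the agreeing pairs of selected labels. Distinct vectors have equal inner products with $h$ with probability $1/q$, so
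$$o_{uw}\le\mathbb E_h\sum_cL_cR_c\le J_{uw}+s^4/q .$$
Label each vertex by a uniformly random selected label, or arbitrarily if it has none. The pair then agrees with probability at least $J_{uw}/s^4$. Since the value is at most $\gamma$, this group contributes at most $s^4(\gamma+1/q)\le\varepsilon/4$ to $\mathbb E_\mu o_{uw}$.

2. Suppose $\max(m_u,m_w)>s^2$ and $\min(m_u,m_w)\le s$. Then $o_{uw}\le(m_u+m_w)/s$, so this group contributes at most $2/s$.

3. The remaining pairs have $m_u,m_w>s$. For $j\ge1$, let $A_j$ and $B_j$ be the sets of left and right vertices with at least $\max(j,s+1)$ selected labels, and let $d_j,d'_j$ be their densities. Then $d_j,d'_j\le2/s$ and $\sum_j(d_j+d'_j)\le2$. By (16), this group contributes at most
$$\sum_j\mu(A_j\times B_j)\le\sum_j\frac{d_j+d'_j}2\Big(\frac2s+\lambda\Big)\le\frac2s+\lambda .$$

The total is at most $\varepsilon/4+4/s+\lambda\le\varepsilon$. By (18), every solution has $G\ge(1-\varepsilon)D$.

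Lemma 5 now gives NP-hardness. Since $q$ is a constant, (17) gives $1/D=\Theta(k)$. An algorithm with running time $f(D)n^{o(1/D)}$ would therefore contradict the second part of Lemma 5. $\blacksquare$
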